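# The Price of Non-Linearity in Multinomial Logistic MDPs with Adversarial Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic Markov decision processes (MDPs) of horizon $H$ with multinomial logistic (MNL) transitions. The parameters, of dimension $d$ and norm at most $B$ per stage, are changed in every episode by an oblivious adversary. Rewards are known, the initial state is fixed, and the learner competes with the best fixed policy. Let $T_\varepsilon$ be the number of episodes needed to reach average regret $\varepsilon H$, in the worst case over finite state and action spaces, with $d,H\ge2$ and $\varepsilon$ below a universal constant.

For $B=1$ we determine $\log T_\varepsilon$ up to a universal factor. In particular, $T_\varepsilon=d^{\Theta(H+\log(1/\varepsilon))}$ when $\log(1/\varepsilon)\le H\sqrt d$. This rules out regret $\mathrm{poly}(d)\,T^{1-c}$ even for logistic bandits, in contrast with linear bandits. For larger $B$ the exponent in our lower bound grows like $e^{B/4}$, and $T_\varepsilon=\exp(\tilde\Theta(dH))$ at constant accuracy when $4\log d\le B\le d$. For fixed $d,H,B$ and a bounded number of reachable states, the minimax regret is of order $\sqrt{T(\log T)^{d(H-1)}}$, up to a factor $\sqrt{\log T}$. Our algorithm is not computationally efficient, and our bounds on $T_\varepsilon$ need not match for other values of $B$.

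## 1 Introduction

MNL mixture MDPs, introduced by Hwang and Oh (2023), describe each transition by a softmax of linear scores. A recurring question is what this non-linearity costs compared with a linear transition model. The first regret bounds were proportional to a curvature constant $\kappa$, which can be exponential in $B$. Li et al. (2024) moved $\kappa$ to a lower-order term. Boudart, Gaillard and Rudi (2026), following work on logistic bandits (Abeille et al., 2021), gave a bound whose leading term $dH^2\bar\sigma_T\sqrt T$ shrinks with the variance $\bar\sigma_T^2$ of the downstream value. With fixed parameters, non-linearity thus costs little in the long run and can even help.

Boudart et al. close by asking about parameters that change between episodes, possibly adversarially, and suggest studying dynamic regret. Bounds of that kind are available when the total drift is small (J. Wang et al., 2026). Without a drift budget the dynamic regret is linear, and the standard benchmark becomes the best fixed policy in hindsight.

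For this benchmark, tabular MDPs require exponentially many episodes in $H$ (Tian et al., 2021). Against history-dependent policies their minimax regret scales as $\sqrt{(|\mathcal S||\mathcal A|)^HT}$ (Y. Wang et al., 2026). Linear mixture models remove the dependence on $|\mathcal S|$ and $|\mathcal A|$. Their values are linear in $\theta_1\otimes\dots\otimes\theta_{H-1}$, so an adversarial linear bandit algorithm (Bubeck et al., 2012) needs $d^{O(H)}\tilde O(\varepsilon^{-2})$ episodes. We know of no corresponding result for MNL models, even with a single transition. This leads to our question:

> *Does non-linearity remain cheap when the parameters are adversarial?*

**Main contributions.** The answer is no. Write $L=\log(1/\varepsilon)$. The first two items assume $d,H\ge2$ and $\varepsilon\le2^{-16}$.

- **The complexity for unit norms.** For $B=1$, Corollary 6 gives, up to universal factors,
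$$\log T_\varepsilon\asymp(H+L)\log\Big(2+\frac{dH}{H+L}\Big).$$
The accuracy enters the exponent of the dimension. This already happens with one binary transition and constant $\kappa$.

- **Non-linearity in the exponent.** For fixed $H,\varepsilon$ and $B\ge1$, and large $d$, Theorem 4 gives $T_\varepsilon\ge d^{\Omega(e^{B/4}(H+L))}$. A power of $\kappa$ therefore appears in the exponent. At $B=4\log d$ our hard models need $e^{\Omega(dH)}$ episodes, whereas polynomially many suffice on the same models with fixed parameters.

- **The long-run rate.** For fixed $d,H,B$, regret $\sqrt T\,\mathrm{polylog}(T)$ is achievable whatever the numbers of states and actions. With a bounded number of reachable states, the minimax regret is between constant multiples of $\sqrt{T(\log T)^{d(H-1)}}$ and $\sqrt{T(\log T)^{d(H-1)+1}}$.

- **A sharp exponent on the ball.** For logistic bandits on the unit ball, with fixed $B\ge1$, fixed small $\varepsilon$ and large $d$, the complexity is $d^{\,L/\operatorname{arsinh}(\pi/(2B))+O_B(1)}$ (Proposition 7).

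| Model | Parameters | Episodes for average regret $\varepsilon H$ |
|---|---|---|
| MNL (Hwang and Oh, 2023) | fixed | $\mathrm{poly}(d,H,B,\kappa,1/\varepsilon)$ |
| Linear mixture (via Bubeck et al., 2012) | adversarial | $d^{O(H)}\tilde O(\varepsilon^{-2})$ |
| **MNL, $B=1$, $L\le H\sqrt d$ (this work)** | adversarial | $d^{\Theta(H+L)}$ |
| **MNL, $4\log d\le B\le d$ (this work)** | adversarial | $\exp(\tilde\Theta(dH))\,\varepsilon^{-\Theta(1)}$ |

*Table 1: Worst-case complexity. The notation $\tilde\Theta$ hides a factor of at most $O(\log B)$.*

Adversarial problems are governed by the convex hull of the model class (Foster et al., 2022). An average of linear models is linear, but an average of logit models is a mixed logit, a much richer object (McFadden and Train, 2000). Our main construction quantifies this under a norm constraint. Using a Blaschke product, we build mixtures that favour one action in a very large set and are *exactly* uninformative on all the others. For the upper bound, we control the Taylor series of the softmax in a norm that depends neither on $d$ nor on the number of reachable states.

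## 2 Problem Formulation

**Framework.** A *model* consists of the following known objects:

- finite sets $\mathcal S$ and $\mathcal A$, a horizon $H\ge2$ and an initial state $s_1$;
- rewards $r_h(s,a)\in[0,1]$;
- non-empty reachable sets $\mathcal S_{h,s,a}\subseteq\mathcal S$, whose largest size is denoted $U$;
- features $\phi(s'|s,a)\in\mathbb R^d$.

Given $\theta=(\theta_1,\dots,\theta_{H-1})$, the transition at stage $h$ is
$$p_h(s'|s,a;\theta_h)=\frac{\exp\langle\phi(s'|s,a),\theta_h\rangle}{\sum_{s''\in\mathcal S_{h,s,a}}\exp\langle\phi(s''|s,a),\theta_h\rangle},\qquad s'\in\mathcal S_{h,s,a}.$$
We omit the transition after stage $H$, which affects no reward. A policy may be randomised and may depend on the past of the episode. Its expected total reward is $V^\pi(\theta)$.

The adversary fixes $\theta^1,\dots,\theta^T$ in advance. In episode $t$ the learner chooses a policy $\pi_t$ and observes a trajectory $\tau_t=(s_1,a_1,\dots,s_H,a_H)$ generated under $\theta^t$. Its regret is
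$$\mathrm{Reg}_T=\max_\pi\sum_{t=1}^TV^\pi(\theta^t)-\mathbb E\sum_{t=1}^TV^{\pi_t}(\theta^t).$$

**Assumptions.** We use the normalisation of Boudart et al. (2026). Features have Euclidean norm at most $1$. Each $\theta^t$ belongs to $\Theta=\{\theta:\max_h\|\theta_h\|\le B\}$, where $B\ge1$ is known. The learner also knows $T$.

Some restriction on initial states is necessary. Otherwise each episode could start in a new copy of a two-armed problem, and the regret would be linear.

**Complexity.** Given $d,H,B$, let
$$\mathfrak R_T=\sup_{\text{models}}\ \inf_{\text{learners}}\ \sup_{\theta^1,\dots,\theta^T}\mathrm{Reg}_T,\qquad T_\varepsilon=\min\{T\ge1:\mathfrak R_T\le\varepsilon HT\}.$$

**Additional notations.** We set
$$D=d(H-1),\qquad L=\log(1/\varepsilon),\qquad f(x)=x\log(2+dH/x).$$
The function $f$ is increasing, and $f(\lambda x)\le\lambda f(x)$ for $\lambda\ge1$. The norm of a signed measure is its total mass in absolute value. Constants $c,C>0$ may change between occurrences and are universal unless stated otherwise.

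A *probe with arm $a$*, where $\|a\|\le1$, is a transition with two reachable states whose features are $\pm a$. Its outcome $y\in\{\pm1\}$ has probability $\frac12(1+y\tanh\langle a,\theta_h\rangle)$. A single probe rewarded by $\mathbf 1[y=1]$ is a model with $H=2$. It is the logistic bandit with parameter $2\theta_1$.

## 3 Algorithm and Regret Analysis

The parameter of an episode cannot be estimated from one trajectory. Our algorithm instead estimates the contribution of each trajectory to the value, and passes these estimates to an entropy-regularised policy update.

### 3.1 Estimation Routine

Let $\rho^\pi$ be the law of the trajectory under $\pi$ when $\theta=0$. This law is known. Under a general $\theta$ the law is $\Lambda(\cdot,\theta)\rho^\pi$, where
$$\Lambda(\tau,\theta)=\prod_{h<H}|\mathcal S_{h,s_h,a_h}|\,p_h(s_{h+1}|s_h,a_h;\theta_h)\le\bar\Lambda:=e^{2BH}.$$
Put $R(\tau)=H^{-1}\sum_hr_h(s_h,a_h)$ and $F_\tau(\theta)=R(\tau)\Lambda(\tau,\theta)$. Then $V^\pi(\theta)=H\,\mathbb E_{\tau\sim\rho^\pi}F_\tau(\theta)$.

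**Lemma 1 (Factorisation).** *Let $M=1$ if $B=1$ and $M=(3B)^D$ otherwise, and put $\Gamma=\sqrt M\,\bar\Lambda\,550^H$. There are maps $\Psi,\Xi$ into a Hilbert space such that*
$$\Lambda(\tau,\theta)=\langle\Psi(\tau),\Xi(\theta)\rangle,\qquad\|\Psi(\tau)\|\le\Gamma,\qquad\|\Xi(\theta)\|\le1.$$
*For every integer $k\ge0$, some subspace of dimension at most $N_k=M\binom{D+k}{k}$ is within distance $\beta_k=\Gamma(21/20)^{-k/2}$ of every $\Psi(\tau)$.*

The proof is in Appendix A.1. It matters that the remainder is small in Hilbert norm. A remainder that was only uniformly small could be amplified by a factor $\sqrt{N_k}$ during estimation. Power-series embeddings of the sigmoid were used in supervised learning by Shalev-Shwartz et al. (2011).

A *$\delta$-net* is a set $\mathcal C$ of trajectories with a map $\tau\mapsto[\tau]\in\mathcal C$ such that $\sup_\Theta|F_\tau-F_{[\tau]}|\le\delta$. Given a law $\rho$, a learning rate $\eta>0$ and $\bar\tau\in\mathcal C$, define
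$$w_\rho(\bar\tau)=\min_g\Big\{\sup_{\theta\in\Theta}\big|F_{\bar\tau}(\theta)-\mathbb E_\rho[g\,\Lambda(\cdot,\theta)]\big|+\eta\bar\Lambda\,\mathbb E_\rho[g^2]\Big\}.\tag{1}$$
Here $g$ ranges over real functions on the support of $\rho$. The objective is convex and coercive, so the minimum is attained. Its two terms control the bias and the second moment of the estimator $g(\tau_t)$.

**Lemma 2 (Average cost of estimation).** *For every law $\rho$, every $\delta$-net and every $k\ge0$,*
$$\mathbb E_{\tau\sim\rho}\,w_\rho([\tau])\le\delta+\sqrt2\,\beta_k+2\eta\bar\Lambda N_k.$$

The proof is in Appendix A.2.

### 3.2 Learning Routine

Let $x^\pi$ be the law of $[\tau]$ when $\tau\sim\rho^\pi$, and let $\mathrm{Ent}$ denote Shannon entropy. Policies can be mixed, so the vectors $x^\pi$ form a polytope.

> **Algorithm 1.** Input: a net $\mathcal C$ and a rate $\eta$. Set $S_1=0\in\mathbb R^{\mathcal C}$. In each episode $t$:
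>
> 1. Choose $\pi_t$ maximising $\langle x^\pi,S_t\rangle+\mathrm{Ent}(x^\pi)$.
> 2. For each $\bar\tau\in\mathcal C$, solve (1) with $\rho=\rho^{\pi_t}$. Call the minimiser $g_{t,\bar\tau}$ and the value $w_t(\bar\tau)$.
> 3. Play $\pi_t$ and observe $\tau_t$.
> 4. For each $\bar\tau$, put $z=\eta g_{t,\bar\tau}(\tau_t)$ and $S_{t+1}(\bar\tau)=S_t(\bar\tau)+\log(1+z+z^2)+\eta w_t(\bar\tau)$.

The algorithm combines several known devices. These are entropic updates of visitation laws (Zimin and Neu, 2013), optimised estimators (Lattimore and Szepesvári, 2020) and a transform in the style of Catoni (2012). The bonus $w_t$ makes the estimates optimistic, so no forced exploration is needed. Related kernel estimators and bonuses appear in Chatterji et al. (2019) and Neu et al. (2024).

### 3.3 Regret Analysis

**Theorem 3 (Regret bound).** *Let $d\ge1$, $H\ge2$, $B\ge1$ and $\varepsilon\in(0,1)$. On every model, each of the following holds for Algorithm 1 with the net and rate specified in Appendix A.3.*

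*(a) If $B=1$ and $\log T\ge Cf(H+L)$, then $\mathrm{Reg}_T\le\varepsilon HT$.*

*(b) If $\log T\ge C(dH\log(3B)+BH+L)$, then $\mathrm{Reg}_T\le\varepsilon HT$.*

*(c) For all $T\ge2$,*
$$\mathrm{Reg}_T\le C_{d,H,B}\sqrt{T(\log T)^{D+1}\min\{U,(\log T)^D\}}.$$

Our lower bounds use a weak adversary and a weak comparator. The parameters are drawn independently across episodes from one unknown distribution, and the comparator is a fixed sequence of actions.

**Theorem 4 (Lower bound).** *Let $H\ge2$ and $B\ge1$.*

*(a) Let $d\ge2$, $\varepsilon\le2^{-16}$ and $K=\min\{dH,\,e^{B/4}(H+L)\}$. There is a model with $U=2$ on which every learner has worst-case regret greater than $\varepsilon HT$ whenever*
$$\log T\le c\,\big(L+f(K)\big).$$

*(b) Let $d\ge1$. For every sufficiently large $T$, there is a model with $U=2$ on which every learner has worst-case regret at least $c_{d,H}\sqrt{T(\log T)^D}$.*

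The proof, in Appendix B, rests on the following object.

**Definition (Needle system).** An *$(n,\gamma)$-needle system* is a set $\mathcal X$ of $n$ arms in the unit ball of $\mathbb R^d$, together with probability measures $(\nu_u)_{u\in\mathcal X}$ on the ball of radius $B$, such that
$$\int\tanh\langle a,\vartheta\rangle\,\nu_u(d\vartheta)=\gamma\,\mathbf 1[a=u]\qquad\text{for all }a,u\in\mathcal X.$$

If $\tanh$ were replaced by a linear function, a rank argument would give $n\le d$ whenever $\gamma>0$. The logistic model allows far larger systems.

**Lemma 5 (Large needle systems).** *For $d\ge2$, $B\ge1$ and any real $j\in[1,d]$, there is a needle system with*
$$n\ge(2+d/j)^{j/128},\qquad\gamma=\tfrac15\exp\big(-je^{-B/4}\big).$$

The two theorems match in two regimes.

**Corollary 6.** *Let $d,H\ge2$ and $\varepsilon\le2^{-16}$. If $B=1$, then*
$$c\,f(H+L)\le\log T_\varepsilon\le C\,f(H+L).$$
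*If $4\log d\le B\le d$, then*
$$c\,(dH+L)\le\log T_\varepsilon\le C\,(dH\log B+L).$$

*Proof.* The upper bounds are Theorem 3(a) and (b). For the first lower bound, if $H+L\le dH$ then $K\ge H+L$. Otherwise $K=dH$, and $f(H+L)\le(H+L)\log3\le2(L+f(K))$. For the second, $e^{B/4}\ge d$ gives $K=dH$. ∎

**Logistic bandits on the unit ball.** The hard action sets above are codes. The same phenomenon occurs on the unit ball, where we can identify the exponent for every $B$. Let $T_\varepsilon^{\rm ball}$ be defined like $T_\varepsilon$ for the single model consisting of one probe, with every arm of the unit ball available.

**Proposition 7.** *For $B\ge1$, $\varepsilon\le2^{-16}$ and all $d\ge d_0(B,\varepsilon)$,*
$$\left|\frac{\log T^{\rm ball}_\varepsilon}{\log d}-\frac{\log(1/\varepsilon)}{\operatorname{arsinh}(\pi/(2B))}\right|\le C_B.$$

The proof is in Appendix C. The constant comes from the poles of $\tanh$ at $\pm i\pi/2$. The coefficient of $\log(1/\varepsilon)$ grows linearly in $B$ on the ball, while by Theorem 4 it grows at least exponentially for general action sets.

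## 4 Conclusion

With adversarial parameters, MNL MDPs still admit regret $\sqrt T\,\mathrm{polylog}(T)$ independently of the numbers of states and actions. Their dependence on the dimension, however, is very different from that of linear models. Both the accuracy and the norm bound enter its exponent.

Several questions remain. The main one is the complexity for general action sets when $1<B<4\log d$. Our upper bound there is exponential in $dH$, and we do not know whether it can be made quasi-polynomial for every fixed $B$ and $H$. A factor $\sqrt{\log T}$ also remains in the long-run rate for bounded $U$. Finally, Algorithm 1 optimises over history-dependent policies, and we make no claim about its running time.

# APPENDIX

- Appendix A: Analysis of Algorithm 1
- Appendix B: Proof of Theorem 4
- Appendix C: Logistic Bandits on the Unit Ball

We use twice that $\tanh z=\sum_{j\text{ odd}}t_jz^j$ near $0$, with $2^{-j}\le|t_j|\le1$ for odd $j$. This follows from the partial fraction expansion of $\tanh$, which gives $|t_j|=2(2/\pi)^{j+1}\sum_{l\ge0}(2l+1)^{-j-1}$.

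## A Analysis of Algorithm 1

### A.1 Proof of Lemma 1

**Step 1: One transition.** Put $\varrho=21/20$. For a power series $G(v)=\sum_j\langle A_j,v^{\otimes j}\rangle$ on $\mathbb R^d$ with symmetric coefficients, set
$$\|G\|_*=\sum_j\varrho^j\|A_j\|_F.$$
The Frobenius norm is multiplicative under tensor products, and symmetrisation does not increase it. Hence $\|\cdot\|_*$ is a Banach algebra norm.

Fix $(h,s,a)$ and a centre $\bar\theta_h$, and let $q=p_h(\cdot|s,a;\bar\theta_h)$. Put $\tilde\phi=\phi-\mathbb E_q\phi$ and $m=\|\mathbb E_q\phi\|\le1$. Then
$$\frac{p_h(s'|s,a;\bar\theta_h+v)}{q(s')}=\frac{e^{\langle\tilde\phi(s'),v\rangle}}{Z(v)},\qquad Z(v)=\mathbb E_qe^{\langle\tilde\phi,v\rangle}.\tag{2}$$
The series $Z$ has no linear term. Moreover $\|\tilde\phi\|\le1+m$ and $\mathbb E_q\|\tilde\phi\|^2\le1-m^2$. Since $j!\ge2\cdot3^{j-2}$,
$$\|Z-1\|_*\le\sum_{j\ge2}\frac{\varrho^j(1-m^2)(1+m)^{j-2}}{j!}\le\frac{1.1025\,(1-m^2)}{1.3-0.7m}\le0.93.$$
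The last inequality holds because $1.1025m^2-0.651m+0.1065$ has negative discriminant. Expanding $1/Z$ as a Neumann series shows that the ratio (2) has norm at most $e^{2.1}/0.07<120$.

**Step 2: One product of unit balls.** Let $A_j$ be the coefficients of (2). For $\|v\|\le1$, this ratio is the inner product of
$$\Psi_h=\sqrt{21}\,(\varrho^{j/2}A_j)_{j\ge0}\qquad\text{and}\qquad\Xi_h=\tfrac1{\sqrt{21}}\,(\varrho^{-j/2}v^{\otimes j})_{j\ge0}.$$
We have $\|\Xi_h\|\le1$, because $\sum_j\varrho^{-j}=21$. Even after its degree-$j$ component is multiplied by a further $\varrho^{j/2}$ for every $j$, the vector $\Psi_h$ has norm at most $120\sqrt{21}<550$.

Take tensor products over $h<H$. The vector $\bigotimes_h\Psi_h$ has norm at most $550^H$. Its part of total degree greater than $k$ has norm at most $550^H\varrho^{-k/2}$. The remaining part lies in a fixed space of dimension $\binom{D+k}k$, the number of monomials of degree at most $k$ in $D$ variables.

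**Step 3: Covering.** If $B=1$, use the single centre $0$. Otherwise a volume argument covers $\Theta$ by at most $(1+2B)^D\le M$ products of unit balls with centres $\bar\theta\in\Theta$.

Let $\Psi(\tau)$ be the direct sum, over the centres, of the vectors $\Lambda(\tau,\bar\theta)\bigotimes_h\Psi_h$. Let $\Xi(\theta)$ equal $\bigotimes_h\Xi_h$ in the block of one centre covering $\theta$, and zero in the other blocks. The claims follow from Step 2 and $\Lambda\le\bar\Lambda$. ∎

### A.2 Proof of Lemma 2

Let $\Sigma=\mathbb E_\rho[\Psi\otimes\Psi]$ and $\lambda=\beta_k^2/N_k$. Put $\ell(\tau)=\langle\Psi(\tau),(\Sigma+\lambda)^{-1}\Psi(\tau)\rangle$.

By Lemma 1 and Ky Fan's maximum principle, the eigenvalues of $\Sigma$ beyond the $\lfloor N_k\rfloor$ largest sum to at most $\beta_k^2$. Therefore
$$\mathbb E_\rho\,\ell=\operatorname{tr}\big(\Sigma(\Sigma+\lambda)^{-1}\big)\le N_k+\beta_k^2/\lambda=2N_k.$$

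Fix $\tau$, and take $g(\tau')=R(\tau)\langle\Psi(\tau),(\Sigma+\lambda)^{-1}\Psi(\tau')\rangle$ in (1). Then $\mathbb E_\rho g^2\le\ell(\tau)$. By Cauchy–Schwarz,
$$\big|F_\tau(\theta)-\mathbb E_\rho[g\Lambda(\cdot,\theta)]\big|=R(\tau)\,\lambda\,\big|\langle\Psi(\tau),(\Sigma+\lambda)^{-1}\Xi(\theta)\rangle\big|\le\sqrt{\lambda\ell(\tau)}.$$
Thus $w_\rho([\tau])\le\delta+\sqrt{\lambda\ell(\tau)}+\eta\bar\Lambda\ell(\tau)$. Average over $\tau$ and apply Jensen's inequality. ∎

### A.3 Proof of Theorem 3

Fix $k$ and a $\delta$-net $\mathcal C$. Set
$$E=1+\log|\mathcal C|,\qquad\eta=\frac1{2\bar\Lambda}\min\Big\{1,\sqrt{\frac E{N_kT}}\Big\}.$$

**Step 1: One increment.** Fix $t$ and $\bar\tau$, and let $\mathbb E_t$ condition on the earlier episodes. Abbreviate $F=F_{\bar\tau}(\theta^t)$, $w=w_t(\bar\tau)$ and $b=S_{t+1}(\bar\tau)-S_t(\bar\tau)$. The trajectory $\tau_t$ has law $\Lambda(\cdot,\theta^t)\rho^{\pi_t}$, so (1) gives
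$$|\mathbb E_tz-\eta F|+\mathbb E_tz^2\le\eta w.$$
Taking $g=0$ in (1) shows that $w\le\bar\Lambda$. Hence $\eta w$ and $\eta F$ are both at most $1/2$.

From $(1+z+z^2)(1-z+z^2)\ge1$ we get $\log(1+z+z^2)\ge z-z^2$. Consequently,
$$\mathbb E_tb\ge\eta F,\qquad\mathbb E_te^b\le(1+\eta F+\eta w)e^{\eta w}\le1+\eta F+5\eta w.\tag{3}$$

**Step 2: The potential.** Let $\Phi(S)=\max_\pi\{\langle x^\pi,S\rangle+\mathrm{Ent}(x^\pi)\}$ and $x_t=x^{\pi_t}$. The vector $x_t$ is the information projection of the law proportional to $e^{S_t}$ onto a convex set. The Pythagorean inequality (Csiszár, 1975) therefore gives, for every $\pi$,
$$\langle x^\pi,S_t\rangle+\mathrm{Ent}(x^\pi)\le\Phi(S_t)-\mathrm{KL}(x^\pi\|x_t).$$
By the Gibbs variational formula, $\Phi(S_{t+1})\le\Phi(S_t)+\log\langle x_t,e^{S_{t+1}-S_t}\rangle$.

We also have $\Phi(0)\le E$ and $\Phi(S_{T+1})\ge\langle x^\pi,S_{T+1}\rangle$. Write $F^t=(F_{\bar\tau}(\theta^t))_{\bar\tau\in\mathcal C}$. Summing over $t$ and using (3) with $\log x\le x-1$ yields
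$$\mathbb E\sum_t\langle x^\pi-x_t,F^t\rangle\le\frac E\eta+5\,\mathbb E\sum_t\langle x_t,w_t\rangle.$$

**Step 3: The general bound.** Every policy satisfies $|\langle x^\pi,F^t\rangle-V^\pi(\theta^t)/H|\le\delta$. With Lemma 2, this gives
$$\mathrm{Reg}_T/H\le E/\eta+10\eta\bar\Lambda N_kT+8(\delta+\beta_k)T.$$
If $E\le N_kT$, substituting $\eta$ gives
$$\mathrm{Reg}_T/H\le7\bar\Lambda\sqrt{N_kET}+8(\delta+\beta_k)T.\tag{4}$$
Otherwise (4) holds because $\mathrm{Reg}_T\le HT$.

**Step 4: Two nets.** Project the vectors $R(\tau)\Psi(\tau)$ onto the subspace of Lemma 1, and select a maximal $\beta_k$-separated family of projections. The selected trajectories form a $3\beta_k$-net of size at most $(1+2\Gamma/\beta_k)^{N_k}$. For this net, $E\le(k+3)N_k$.

For the second net, note that $F_\tau$ is determined by $R(\tau)$ and by $H-1$ lists of at most $U$ features, with the realised next state listed first. Suppose two trajectories have lists of the same lengths, and that their returns and corresponding features differ by at most $\zeta$. Then their values of $\log\Lambda$ differ by at most $2BH\zeta$, so their functions $F$ differ by at most $\bar\Lambda(1+2BH)\zeta$. Gridding the features and the return gives a $1/T$-net with $E\le C_{d,H,B}\,U\log T$.

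**Step 5: Tuning.** For (a) and (b), take the least $k$ with $\beta_k\le\varepsilon/64$, and use the first net. By (4), $\mathrm{Reg}_T\le\varepsilon HT$ as soon as
$$T\ge196\,\bar\Lambda^2N_k^2(k+3)/\varepsilon^2.$$
If $B=1$, then $k\le C(H+L)$ and $\log N_k\le k\log(e(1+D/k))\le3f(k)$. Since $H+L\le2f(H+L)$, this proves (a). In general, $k\le C(dH\log(3B)+BH+L)$ and $N_k\le(3B)^D2^{D+k}$, which proves (b).

For (c), take the least $k$ with $\beta_k\le1/T$. Then $k\le C_{d,H,B}\log T$ and $N_k\le C_{d,H,B}(\log T)^D$. Apply (4) with the smaller of the two nets. ∎

## B Proof of Theorem 4

### B.1 Needle Systems

To build a needle system, it is enough to find *signed* measures of norm at most $1$ with the required integrals. Indeed, reflect the negative part through the origin and put any missing mass at $0$. Since $\tanh$ is odd, the resulting probability measure has the same integrals. In particular, $\gamma$ can always be decreased.

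**Proof of Lemma 5.** If $j<64$, take the standard basis as arms and $\nu_u=\delta_u$. This gives $\gamma=\tanh1>1/5$ and $n=d\ge(2+d)^{1/2}$, which suffices. Assume now that $j\ge64$.

**Step 1: The arms.** Put $J=\lfloor j/64\rfloor\ge j/128$ and $q=\lfloor(d-1)/(2J)\rfloor\ge d/(4J)$. Greedily choose words in $\{1,\dots,q\}^{2J}$ so that any two agree in fewer than $J$ positions. Each choice excludes at most $\binom{2J}Jq^J\le(4q)^J$ words. The number of chosen words is therefore
$$n\ge(q/4)^J\ge(4d/j)^J\ge(2+d/j)^{j/128}.$$

Let $\chi_x\in\mathbb R^{2Jq}$ be the one-hot encoding of the word $x$, scaled to unit norm. Put $Q=e^B$. In $\mathbb R^{1+2Jq}\subseteq\mathbb R^d$, define
$$a_x=\tfrac1{\sqrt2}(1,\chi_x),\qquad\vartheta_{u,\zeta}=\tfrac1{\sqrt2}(-\log\zeta,\,B\chi_u),\qquad1\le\zeta\le Q.$$
Then $\|a_x\|=1$ and $\|\vartheta_{u,\zeta}\|\le B$. With $Y=Q^{\langle\chi_x,\chi_u\rangle}$, we have
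$$\tanh\langle a_x,\vartheta_{u,\zeta}\rangle=\frac{Y-\zeta}{Y+\zeta}.\tag{5}$$
If $x=u$, then $Y=Q$. Otherwise $Y$ is one of the numbers $Y_l=Q^{l/(2J)}$ with $0\le l<J$.

**Step 2: A function vanishing at every $Y_l$.** On the Riemann sphere minus $[-Q,-1]$, the principal root
$$\omega(Y)=\sqrt{\frac{Y+1}{Y+Q}}$$
is holomorphic and has positive real part. Define
$$G(Y)=\frac{\omega(Y)}{1+\omega(Y)}\prod_{l=0}^{J-1}\frac{\omega(Y)-\omega(Y_l)}{\omega(Y)+\omega(Y_l)}.$$
Then $|G|\le1$, $|G(\infty)|\le1/2$ and $G(Y_l)=0$.

The function $\omega$ increases on $(0,\infty)$, so $\omega(Y_l)\le\omega(\sqrt Q)=Q^{-1/4}$. Also $\omega(Q)=\mu Q^{-1/4}\ge1/\sqrt2$, where $\mu=\sqrt{\cosh(B/2)}$. Since $\mu\ge1.06$ and $\mu\ge e^{B/4}/\sqrt2$,
$$\log\frac{\mu+1}{\mu-1}\le\frac2{\mu-1}\le\frac{36}\mu\le64e^{-B/4}.$$
It follows that
$$G(Q)\ge\frac25\Big(\frac{\mu-1}{\mu+1}\Big)^J\ge\frac25\exp\big(-je^{-B/4}\big).\tag{6}$$

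**Step 3: Writing $G$ as a mixture.** At a point $-\zeta$ inside the slit, the boundary values of $\omega$ are $\pm i\sqrt{(\zeta-1)/(Q-\zeta)}$. Every factor of the product has modulus one there. Hence
$$|G(-\zeta\pm i0)|=\sqrt{\frac{\zeta-1}{Q-1}}\le\sqrt{\zeta/Q}.$$

Apply Cauchy's formula and shrink the contour to the slit, which is justified because $G$ is bounded. Using $G(\bar Y)=\overline{G(Y)}$, we obtain
$$G(Y)=G(\infty)+\int_1^Q\frac{v(\zeta)}{Y+\zeta}\,d\zeta,\qquad v(\zeta)=-\tfrac1\pi\operatorname{Im}G(-\zeta+i0).$$
The boundary estimate gives $\int_1^Q|v(\zeta)|\,d\zeta/\zeta\le2/\pi$. Since $\frac\zeta{Y+\zeta}=\frac12-\frac12\frac{Y-\zeta}{Y+\zeta}$,
$$G(Y)=G_0-\int_1^Q\frac{Y-\zeta}{Y+\zeta}\,\frac{v(\zeta)}{2\zeta}\,d\zeta,\qquad|G_0|\le\tfrac12+\tfrac1\pi.$$

By (5), the integral is a signed mixture of the parameters $\vartheta_{u,\zeta}$, with norm at most $1/\pi$. The constant $G_0$ is produced by an atom at $(B,0)$, where every arm has mean $\tanh(B/\sqrt2)\ge0.6$. The total norm is at most $1/\pi+(1/2+1/\pi)/0.6<2$. Divide by $2$ and use (6). ∎

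In fixed dimension we use a different construction.

**Lemma 8.** *For all integers $d,\ell\ge1$ and every $B\ge1$, there is an $(\ell^d,e^{-C_d\ell})$-needle system.*

*Proof.* In this proof $C$ depends on $d$. Consider a Lagrange basis polynomial for the $2p+1$ equally spaced nodes of $[-1,1]$. Its coefficients have $\ell_1$-norm at most $2^{2p}p^{2p}/(p!)^2\le(2e)^{2p}$.

Let $X=\{1/\ell,2/\ell,\dots,1\}^d$ and $m=2d\ell$. For $u\in X$, let $L_u$ be the product Lagrange polynomial of $u$ on the grid with $p=\ell$. Put $P_u(x)=L_u(x)-L_u(-x)$. This polynomial is odd, has degree at most $m$, and has coefficient norm at most $C^m$. On $X$ it equals $\mathbf 1[x=u]$.

For a multi-index $\alpha$ with $|\alpha|\le m$, define a signed measure $\lambda_\alpha$ on the product grid with $p=m$. Its weight at a node is the coefficient of $\xi^\alpha$ in that node's Lagrange polynomial. Then $\lambda_\alpha$ has norm at most $C^m$. Integrating against it extracts the coefficient of $\xi^\alpha$ from any polynomial of degree at most $2m$.

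Fix $0<s\le1/(2d)$. We use arms $s\sqrt d\,x$ with $x\in X$, and parameters $\xi/\sqrt d$ with $\xi\in[-1,1]^d$. Both have norm at most $1$. Expanding $\tanh$ to degree $2m$ gives, for odd $|\alpha|$,
$$\Big|\int\tanh(s\langle x,\xi\rangle)\,\lambda_\alpha(d\xi)-t_{|\alpha|}s^{|\alpha|}\tbinom{|\alpha|}\alpha x^\alpha\Big|\le C^m(ds)^{2m}.$$
The coefficient of $x^\alpha$ has absolute value at least $(s/2)^m$.

Combine the measures $\lambda_\alpha$ according to the coefficients of $P_u$. This gives measures $\nu'_u$ of norm at most $(C/s)^m$, whose integrals $W_{u,x}$ satisfy
$$|W_{u,x}-\mathbf 1[x=u]|\le(Cs)^m,$$
with $C$ independent of $s$.

Choose $s$ so that $Cs\le1/4$. The absolute row sums of $W-I$ are then at most $\ell^d4^{-m}\le1/2$, so those of $W^{-1}$ are at most $2$. The measures $\sum_{u'}(W^{-1})_{u,u'}\nu'_{u'}$ have integrals exactly $\mathbf 1[x=u]$ and norm at most $2(C/s)^m$. Dividing by this bound proves the lemma. ∎

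### B.2 From Needle Systems to MDPs

Both constructions below hide a sequence of actions $u$. The parameters are drawn independently across episodes from a law indexed by $u$. We write $\mathbb P_u$ for the law of the interaction, and $\mathbb P_0$ for its law when all parameters vanish. A lower bound on the regret averaged over $u$ and over the parameters is also a lower bound for some fixed parameter sequence. States always include the stage number.

Hiding actions behind a parity constraint follows Abbasi-Yadkori et al. (2013) and Tian et al. (2021). See also the latent MDP construction of Kwon et al. (2021). The last step of the next proof is the bandit argument of Auer et al. (2002).

**Lemma 9.** *Suppose an $(n,\gamma)$-needle system exists with $n\ge2$, and let $1\le m\le H-1$. There is a model with $U=2$ on which, for every $T$, every learner has worst-case regret at least*
$$\frac{H-m}{32}\min\big\{\gamma^mT,\sqrt{n^mT}\big\}.$$

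*Proof.* The first $m$ stages are probes with arms in $\mathcal X$. The state stores the product of their outcomes. If the final product is $1$, each remaining stage pays $1$. All other rewards are zero.

Put $\Delta=\frac14\min\{\gamma^m,\sqrt{n^m/T}\}$, and decrease $\gamma$ to $\Delta^{1/m}$. Given $u\in\mathcal X^m$, the adversary draws $\sigma$ uniformly among the sign vectors of length $m$ with product $1$. It draws $\vartheta_h\sim\nu_{u_h}$ independently, and sets $\theta_h=\sigma_h\vartheta_h$.

For any policy, an episode with arms $a$ and outcomes $y$ has likelihood ratio
$$\mathbb E_\sigma\prod_{h=1}^m\big(1+\Delta^{1/m}\sigma_hy_h\mathbf 1[a_h=u_h]\big)=1+\Delta\,\mathbf 1[a=u]\prod_hy_h$$
with respect to $\mathbb P_0$.

Under $\mathbb P_0$, the product of the outcomes is a fair sign independent of $a$, because $y_m$ is drawn after all the arms are chosen. Let $N_u$ count the episodes with $a=u$. The expected regret against $u$ is then
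$$\tfrac12(H-m)\,\Delta\,(T-\mathbb E_uN_u).$$
By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_u)=-\tfrac12\log(1-\Delta^2)\,\mathbb E_0N_u\le\Delta^2\,\mathbb E_0N_u.$$
Pinsker's and Jensen's inequalities give
$$n^{-m}\sum_u\mathbb E_uN_u\le\frac T{n^m}+T\Delta\sqrt{\frac T{2n^m}}\le\frac{3T}4.$$
The average regret is therefore at least $(H-m)\Delta T/8$. ∎

The reward advantage in Lemma 9 is exponentially small in $m$. Replacing parity by an error-correcting code keeps it constant.

**Lemma 10.** *There are universal constants $H_0,c_0>0$ with the following property. Suppose $H\ge H_0$ and an $(n,1/14)$-needle system exists with $n\ge2$. Then there is a model with $U=2$ on which every learner has worst-case regret at least $HT/4$ for all $T\le n^{c_0H}$.*

*Proof.* Put $\gamma=1/14$, and fix $\alpha\in(0,1/2)$ with $\alpha\log(e/\alpha)\le\gamma^2/16$. Set
$$q=\lceil e/\alpha\rceil,\qquad m=\lfloor H/(2q)\rfloor,\qquad k=\lfloor\alpha m\rfloor.$$

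**Step 1: The code.** Let $r$ be the least integer with $2^r>\sum_{l\le k}\binom ml$. Greedily choose $m$ vectors in $\mathbb F_2^r$ so that any $k$ of them are linearly independent. Their inner products with a uniform vector define random signs $\sigma\in\{\pm1\}^m$, any $k$ of which are independent and fair. The support $\mathcal K$ of $\sigma$ has size at most $2(e/\alpha)^{\alpha m}\le2e^{\gamma^2m/16}$.

**Step 2: The model.** Split the first $qm$ stages into $m$ blocks of length $q$. At the start of block $l$ the learner chooses $b_l\in\{1,\dots,q\}\times\mathcal X$, which is stored in the state. One probe is performed in the block, at the chosen position and with the chosen arm. Its outcome $y_l$ is stored as well. All other transitions are deterministic.

The episode *succeeds* if
$$\max_{\sigma\in\mathcal K}\sum_l\sigma_ly_l\ge\gamma m/2.$$
In that case each of the last $H-qm\ge H/2$ stages pays $1$. All other rewards are zero.

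The hidden sequence is $u\in(\{1,\dots,q\}\times\mathcal X)^m$. In each episode the adversary draws $\sigma$. In block $l$ it uses the parameter $0$, except at the position specified by $u_l$. There it uses $\sigma_l$ times an independent draw from the needle measure of the arm specified by $u_l$.

By Hoeffding's inequality, playing $u$ succeeds under $\mathbb P_u$ with probability at least $1-e^{-\gamma^2m/8}$. Under $\mathbb P_0$, any policy succeeds with probability at most $|\mathcal K|e^{-\gamma^2m/8}$. For large $H_0$, these probabilities are at least $7/8$ and at most $1/8$ respectively.

**Step 3: Indistinguishability.** The likelihood ratio of an episode is
$$\mathbb E_\sigma\prod_l\big(1+\gamma\sigma_ly_l\mathbf 1[b_l=u_l]\big).$$
It equals $1$ if $b$ and $u$ agree in at most $k$ blocks.

Draw $u$ uniformly. Under $\mathbb P_0$ the actions are independent of $u$. The probability that some episode has more than $k$ agreements is thus at most
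$$T\binom m{k+1}(qn)^{-(k+1)}\le Tn^{-\alpha m}.$$
Outside this event, the two joint laws of $u$ and the history coincide. Their total variation distance is therefore at most $1/8$ when $T\le n^{\alpha m}/8$.

Averaged over $u$, the learner then succeeds in each episode with probability at most $1/4$. Its regret is at least $\frac H2(\frac78-\frac14)T\ge HT/4$. Finally, since $n\ge2$, we have $n^{\alpha m}/8\ge n^{c_0H}$ for suitable $c_0$ and $H_0$. ∎

### B.3 Putting Everything Together

**Part (a), when $L\ge10H$.** Apply Lemma 5 with $j=\min\{d,e^{B/4}L/H\}$, so that $K\le1.1\,jH$. Apply Lemma 9 with $m=\lfloor H/2\rfloor\ge H/3$. We have
$$\gamma^m\ge5^{-H/2}e^{-L/2}\ge\varepsilon^{0.6},\qquad m\log n\ge f(jH)/384.$$
For every $T\le n^m/\varepsilon$, the regret is at least $\varepsilon^{0.6}HT/64$. This exceeds $\varepsilon HT$ because $\varepsilon\le2^{-16}$. The claim follows from $\log(n^m/\varepsilon)\ge c(L+f(K))$.

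**Part (a), when $L<10H$.** Apply Lemma 5 with $j=\min\{d,e^{B/4}\}$. Then $\gamma\ge1/(5e)\ge1/14$ and $K\le11jH$. Since $f(jH)\ge H$,
$$L+f(K)\le21f(jH)\le CH\log n.$$
If $H\ge H_0$, Lemma 10 proves the claim. If $H<H_0$, apply Lemma 9 with $m=1$. It gives regret at least $HT/896>\varepsilon HT$ for all $T\le n$, and $\log n\ge(H/H_0)\log n$.

**Part (b).** Apply Lemma 8 with $\ell=\lfloor\log T/(4C_dH)\rfloor$, and Lemma 9 with $m=H-1$. Then $\gamma^m\ge T^{-1/4}$ and $n^m=\ell^D$. The regret is at least
$$\tfrac1{32}\min\big\{T^{3/4},\sqrt{\ell^DT}\big\},$$
which has the stated order for large $T$. ∎

## C Logistic Bandits on the Unit Ball

We prove Proposition 7. Here constants may depend on $B$ and $\varepsilon$, but not on $d$ or $T$. The target regret is $\varepsilon HT=2\varepsilon T$.

**Step 1: Polynomial approximation.** Let $E_k$ be the best uniform error in approximating $\tanh$ on $[-B,B]$ by polynomials of degree less than $k$. Put $b=\pi/(2B)$ and $\varrho=b+\sqrt{1+b^2}=e^{\operatorname{arsinh}b}$.

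The poles of $\tanh(Bx)$ nearest to $[-1,1]$ are $\pm ib$. They lie on the Bernstein ellipse of parameter $\varrho$. Their principal parts sum to $\frac{2x}{B(x^2+b^2)}$, whose Chebyshev coefficients at odd indices $j$ are $\pm\frac4{B\sqrt{1+b^2}}\varrho^{-j}$. The rest of the function is analytic in a larger ellipse, so its coefficients are $o(\varrho^{-j})$.

The error $E_k$ is at most the sum of the absolute Chebyshev coefficients of index at least $k$. It is also at least half of any one of them. Hence
$$c_B\varrho^{-k}\le E_k\le C_B\varrho^{-k}.\tag{7}$$

**Step 2: Lower bound.** Let $k$ be the largest integer with $E_k\ge8\varepsilon$. By the Hahn–Banach and Riesz theorems, some signed measure $\nu$ on $[-B,B]$ has norm $1$, annihilates all polynomials of degree less than $k$, and satisfies $\int\tanh\,d\nu=E_k$.

Put $g(x)=\int\tanh(\xi x)\,\nu(d\xi)$. On $[-1,1]$ we have $|g|\le\tanh B<1$, and Taylor's theorem gives $|g(x)|\le C|x|^k$. As in Appendix B.1, we may replace $\nu$ by a probability measure without changing $g$.

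Draw $u$ uniformly from the unit sphere, and set $\theta^t=\xi_tu$ with independent $\xi_t\sim\nu$. Arm $a$ then has mean outcome $g(\langle a,u\rangle)$. This mimics the polynomial bandits of Huang et al. (2021). Averaging over $u$,
$$\int\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\,du\le C\sum_t\mathbb E_0\int\langle a_t,u\rangle^{2k}\,du\le CTd^{-k}.$$
By Pinsker's inequality, the learner's expected reward in each episode is at most $1/2+\sqrt{CTd^{-k}}$. Arm $u$ earns $(1+E_k)/2\ge1/2+4\varepsilon$. Thus $T^{\rm ball}_\varepsilon\ge cd^k$.

**Step 3: Upper bound.** Now let $k$ be the least integer with $E_k\le\varepsilon/8$. By symmetry, a best approximant can be written $\sum_{j<k,\ j\text{ odd}}p_jx^j$. Choose an $\varepsilon/(4B)$-net $\mathcal N$ of the unit ball consisting of non-zero vectors, with $\log|\mathcal N|\le Cd$.

In each episode, explore with probability $\varepsilon/4$. To explore, draw $z\sim N(0,s^2I)$ with $s=1/(2\sqrt d)$. Play $z$ if $\|z\|\le1$, and play $0$ otherwise. With outcome $y$, estimate the mean outcome of $a\in\mathcal N$ by
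$$\hat\psi(a)=\frac4\varepsilon\,\mathbf 1[\|z\|\le1]\;y\sum_{j<k,\ j\text{ odd}}\frac{p_j\|a\|^j}{j!\,t_j\,s^j}\,\mathrm{He}_j\Big(\frac{\langle z,a\rangle}{s\|a\|}\Big),$$
where $\mathrm{He}_j$ is the probabilists' Hermite polynomial. In the other episodes, set $\hat\psi=0$ and draw an arm from exponential weights on $\mathcal N$, based on the past estimates.

Gaussian integration by parts gives
$$\frac{\|a\|^j}{s^j}\,\mathbb E\Big[\tanh\langle z,\theta\rangle\,\mathrm{He}_j\Big(\frac{\langle z,a\rangle}{s\|a\|}\Big)\Big]=\langle a,\theta\rangle^j\,\mathbb E\big[\tanh^{(j)}\langle z,\theta\rangle\big].$$
As $d\to\infty$, the last expectation tends to $j!\,t_j$ uniformly over $\|\theta\|\le B$. Moreover $\mathbb P(\|z\|>1)\le e^{-d/2}$, so by Cauchy–Schwarz the indicator changes the mean of $\hat\psi(a)$ by $o(1)$. For large $d$ we therefore have
$$\big|\mathbb E\hat\psi(a)-\tanh\langle a,\theta\rangle\big|\le\varepsilon/4,\qquad|\hat\psi(a)|\le Cd^{k-1},\qquad\mathbb E\hat\psi(a)^2\le Cd^{k-1}.$$

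Use the learning rate $\eta=cd^{1-k}$, with $c$ small enough that $\eta|\hat\psi|\le1$ and $\eta\,\mathbb E\hat\psi^2\le\varepsilon$. The usual potential argument, based on $e^x\le1+x+x^2$ for $x\le1$, bounds the expected regret on the estimates by $\log|\mathcal N|/\eta+\varepsilon T$.

Bias, discretisation and exploration add at most $5\varepsilon T/4$. Reward differences are half of the differences in mean outcomes. Thus $\mathrm{Reg}_T\le Cd^k+9\varepsilon T/8$, and so $T^{\rm ball}_\varepsilon\le Cd^k$.

**Step 4: Conclusion.** By (7), the integers $k$ in Steps 2 and 3 both equal $\log(1/\varepsilon)/\log\varrho+O_B(1)$. Take logarithms and divide by $\log d$. For large $d$, the multiplicative constants contribute at most $1$. ∎
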